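\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\MST}{\mathtt{MST}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator*{\avg}{avg}

\title{The Price of False Positives for Randomized Ordered Protocols\\ in Multicast Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gkatzelis, Kollias, Sgouritsa, and Tan designed an ordered cost-sharing protocol for multicast network formation games that uses a predicted set of terminals. Its price of anarchy is constant when the prediction is correct, and logarithmic in the number of mispredicted terminals. Their bound charges the same for a player who was not predicted and for a \emph{false positive}, a predicted player who does not appear. We determine, up to lower-order factors, how far randomized ordered protocols can reduce the second charge.

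Suppose that every player is predicted and that there are at most $\Delta$ false positives. We construct networks on which every ordered protocol, even a randomized one, has price of anarchy $\Omega(\sqrt{\log\Delta})$. Conversely, for every undirected network and every given $\Delta$, we construct a randomized ordered protocol whose expected price of anarchy is $\sqrt{\log\Delta}\,(\log\log\Delta)^{O(1)}$, provided that the terminals are chosen independently of the random order. Its price of anarchy remains constant when the prediction is correct.
\end{abstract}

\section{Introduction}
In a \emph{multicast network formation game}, each of $n$ players chooses a path from her terminal to a common source in an undirected network, and a cost-sharing protocol divides the fixed cost of each edge among its users. An \emph{ordered} protocol ranks the vertices and charges each edge to its first user. Such protocols are budget-balanced and always have a pure Nash equilibrium. Their price of anarchy (PoA) can be made constant if the terminals are known in advance \cite{CRV10}, and is $\Theta(\log n)$ in the worst case if only the network is known \cite{CS16}.

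Gkatzelis, Kollias, Sgouritsa, and Tan \cite{GKST22} connected these two cases by giving the designer a predicted set $H$ of terminals. Their ordered protocol has PoA
\begin{equation}\label{eq:gkst}
O\bigl(1+D/\OPT+\log(2+\delta_R)+\log(2+\delta_H)\bigr),
\end{equation}
where $D$ is the total distance between terminals and their predictions, $\delta_R$ counts terminals without a prediction, and $\delta_H$ counts predictions without a terminal. The protocol thus has constant \emph{consistency} (its PoA under a correct prediction). Like every ordered protocol, it has \emph{robustness} $O(\log n)$ (its PoA under an arbitrary prediction).

The last two terms of \eqref{eq:gkst} describe different kinds of ignorance. An unpredicted player can be anywhere in a huge network, and the lower bound of \cite{CS16} shows that the term $\log\delta_R$ is needed. A false positive is one of a list of locations that the designer has already seen. It is also the error that a cautious predictor makes, by listing everyone who might appear. This leads to the following question:
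\begin{center}
\emph{How much must an ordered protocol lose to predicted players who never appear?}
\end{center}

\subsection{Our Results}
For randomized ordered protocols and at most $\Delta$ false positives, the answer is $(\log\Delta)^{1/2+o(1)}$. We write
\[
\alpha(x)=\sqrt{\log x}\,(\log\log x)^{C}\qquad(x\ge16),
\]
where $C$ is a sufficiently large absolute constant.

\vspace{5pt}
\textbf{A Lower Bound for Ordered Protocols (Section~\ref{sec:lower}).}
We construct a network with at most $\Delta$ vertices, all of them predicted, on which every deterministic or randomized ordered protocol has PoA $\Omega(\sqrt{\log\Delta})$. Here $D=\delta_R=0$. The terminals lie on a randomly placed, almost flat snowflake curve in the plane. At every scale, three consecutive pieces of the curve can be completed to a regular polygon, and no order can decrease all the way around a polygon.

\vspace{5pt}
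\textbf{A Matching Protocol for General Networks (Sections~\ref{sec:order} and~\ref{sec:mechanism}).}
Given any network, a prediction, and a tolerance $\Delta$, we construct a randomized ordered protocol with constant consistency and $O(\log n)$ robustness. Whenever $\delta_H\le\Delta$, its expected PoA is
\[
O\bigl(\alpha(\Delta)(1+D/\OPT)+\log(2+\delta_R)\bigr).
\]
A variant that needs no tolerance has constant consistency and expected robustness $O(\alpha(|V|))$, where $V$ is the vertex set. By the lower bound, the exponent $1/2$ is optimal in both statements.

The protocol ranks vertices by the values of random Lipschitz functions. A terminal pays $r$ only if it is a local minimum at scale $r$ along a tour of the optimal tree. The probability of this is governed by how much the image of the tour bends at that scale, and we bound the sum of the \emph{squares} of these bends. A separate, deterministic step provides constant consistency.

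The bounds in expectation assume that the terminals are fixed independently of the random order; the players see the order before they play. We do not improve on \eqref{eq:gkst} for deterministic protocols, and we make no claims about running time.

\subsection{Related Work}
The design of protocols for network formation games began with Chen, Roughgarden, and Valiant \cite{CRV10}. The closest lower bound to ours is that of Christodoulou and Sgouritsa \cite{CS16}, who obtain $\Omega(\log n)$ by finding a badly ordered isometric path in a hypercube. Their network has at least $2^{n-1}$ vertices, so predicting all of them gives a bound of order at most $\log\log\Delta$. We borrow their use of direct edges to turn greedy connections into an equilibrium. Their Example~2 also uses a cycle to force a badly ordered triple.

The closest upper bound is \eqref{eq:gkst}, whose error measure extends that of Azar, Panigrahi, and Touitou \cite{APT22}. Section~\ref{sec:final} reuses the Euler tour and spanning tree exchange arguments of \cite{GKST22}. Predictions have since been applied to coordination mechanisms as well \cite{CCSV26}.

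Ordering a metric before seeing a subset of it is also the task in the universal traveling salesman problem. Lower bounds in the plane \cite{BG89,HKL06,Kra24} collect losses over many scales, as ours does. Kravaris \cite{Kra24} also uses the fact that turning by an angle $\theta$ changes lengths by a factor of only $1+O(\theta^2)$. These bounds do not apply to our problem, because a player may connect to \emph{any} earlier terminal. On general $N$-point metrics, the universal traveling salesman and universal Steiner tree problems have randomized lower bounds of $\Omega(\log N)$ \cite{BCK11}, so our upper bound separates ordered protocols from both.

Our upper bound uses the padded partitions of \cite{CKR04,FRT04}, in the form stated by Krauthgamer, Lee, Mendel, and Naor \cite{KLMN05}. Indexing coordinates by the volume of balls rather than by their radius is their idea of measured descent. Controlling the bends of a curve through the martingale of its slopes is a standard technique in metric geometry.

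\section{Preliminaries}\label{sec:prelims}
The network is a connected undirected graph $G=(V,E)$ with positive edge costs, a source $s$, and shortest-path metric $d$. The set of terminals is $R$, and $\OPT$ is the cost of a minimum Steiner tree on $R$. By convention, every set of terminals and every prediction contains $s$, and $s$ is first in every protocol's order. We write $\MST(Z)$ for the cost of a minimum spanning tree of the metric on $Z$. It is at most twice the cost of any Steiner tree on $Z$, and $Z$ has a closed tour of length at most $2\MST(Z)$. Balls $B(x,r)$ are closed, and logarithms are in base~$2$.

\vspace{5pt}
\textbf{Ordered Protocols.}
Given an order $\pi$ and a set of terminals $Z$, the \emph{connection cost} $c_v$ of $v\in Z\setminus\{s\}$ is its distance to the nearest earlier terminal. Let $\Gamma_\pi(Z)=\sum_v c_v$. A player can walk to an earlier terminal and follow that terminal's path for free, so every pure Nash equilibrium (PNE) costs at most $\Gamma_\pi(R)$. Additional players at the same vertex pay nothing and can be ignored.

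Removing terminals cannot decrease the remaining connection costs, so $\Gamma_\pi(Z\cup Z')\le\Gamma_\pi(Z)+\Gamma_\pi(Z')$. The analysis of the greedy Steiner tree algorithm \cite{IW91} gives, for every order,
\begin{equation}\label{eq:IW}
\Gamma_\pi(Z)=O(\log(1+|Z|))\cdot\MST(Z).
\end{equation}

\vspace{5pt}
\textbf{Price of Anarchy.}
The PoA on $R$ is the cost of the worst PNE divided by $\OPT$. A \emph{randomized ordered protocol} draws $\pi$ from a distribution that may depend on the network and the prediction, but not on $R$. Its expected PoA on $R$ is the expectation of this ratio over $\pi$.

\vspace{5pt}
\textbf{Prediction Error.}
As in \cite{GKST22}, an \emph{assignment} is a map $\eta$ from some $R'\subseteq R$ onto some $H'\subseteq H$, with $\eta(s)=s$. Its errors are $D=\sum_{v\in R'}d(v,\eta(v))$, $\delta_R=|R\setminus R'|$, and $\delta_H=|H\setminus H'|$.

\section{A Lower Bound for Ordered Protocols}\label{sec:lower}
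In this section we show that false positives alone force a PoA of $\Omega(\sqrt{\log\Delta})$. We first describe the shape of the terminal set, and then place it at random in a grid.

\paragraph{The Terminal Set.}
Let $h$ be a large integer, and let
\[
M=\lceil7\sqrt h\,\rceil,\qquad\theta=2\pi/M,\qquad a=1/(3+2\cos\theta).
\]
Join $0$ to $1$ in the complex plane by five segments of length $a$, with directions $0,\theta,0,-\theta,0$. Let $S_1,\dots,S_5$ be the orientation-preserving similarities that map $[0,1]$ onto these directed segments. The middle three segments are consecutive sides of a regular $M$-gon. Hence there is a rotation $T$ of order $M$, centered at distance $O(M)$ from the origin, with $TS_2=S_3$ and $TS_3=S_4$.

For a word $w=w_1\cdots w_j$ over $\{1,\dots,5\}$, let $S_w=S_{w_1}\cdots S_{w_j}$. Let $P$ consist of the points $S_{w'}(1/2)$ with $|w'|=h$, and let $P_w$ consist of those for which $w'$ extends $w$. The points of $P$ lie on a polygonal curve of length $(5a)^h\le(1-\theta^2/5)^{-h}\le2$.

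\begin{lemma}\label{lem:geometry}
There is an absolute constant $\kappa\in(0,1]$ such that the following holds for all large $h$. The set $P$ has diameter at most $1$, and its points are at least $a^h/2$ apart. For $|w|<h$, the distance from $P_{w3}$ to $P\setminus(P_{w2}\cup P_{w3}\cup P_{w4})$ is at least $\kappa a^{|w|}$.
\end{lemma}
\begin{proof}
Let $K$ be the square with diagonal $[0,1]$. By convexity, $S_1K$ and $S_5K$ lie in $K$. For $\theta=0$, the other three squares $S_iK$ lie in the interior of $K$, and non-consecutive squares are disjoint. By continuity, both facts hold with a fixed margin $\kappa$ for all small $\theta$. Consecutive squares meet only at a corner, since they lie in right-angled cones whose axes form an angle of $\pi-\theta$.

By induction, the squares $S_wK$ of each level lie in $K$ and have disjoint interiors. The points of $P$ are the centers of the squares of level $h$, which gives the first claim. A point of $P\setminus(P_{w2}\cup P_{w3}\cup P_{w4})$ lies in $S_{w1}K$, in $S_{w5}K$, or outside $S_wK$, which gives the second.
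\end{proof}

\paragraph{The Network.}
Let $L=10a^{-h}$ and $U=C_0M^2L$, for a large constant $C_0$. The vertices are $s$ and the integer points of $[-2L,U+2L]^2$. Every two integer points are joined by an edge whose cost is their Euclidean distance, and each is joined to $s$ by an edge of cost $L$. There are $2^{O(h)}$ vertices.

\begin{theorem}\label{thm:lower}
For every sufficiently large $\Delta$ there is a network with at most $\Delta$ vertices on which every randomized ordered protocol has expected PoA $\Omega(\sqrt{\log\Delta})$ on some fixed terminal set. For the prediction $H=V$, this set has $D=\delta_R=0$ and $\delta_H\le\Delta$.
\end{theorem}
\begin{proof}
Take the network above with $h=\Theta(\log\Delta)$. By averaging, it suffices to give one distribution over terminal sets that is bad for every fixed order $\pi$. Extend $\pi$ arbitrarily to $\mathbb Z^2$.

Let $f(z)=Le^{i\phi}z+u$, with $\phi\in[0,2\pi)$ and $u\in[0,U]^2$ independent and uniform. The terminals are the points of $f(P)$, each rounded to a nearest integer point. By Lemma~\ref{lem:geometry}, these points are at least $5$ apart before rounding. Rounding therefore keeps them distinct and changes their distances by a factor of at most $2$. In particular, $\OPT\le5L$.

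Let each player use the direct edge to her nearest earlier terminal and then follow that terminal's path. These direct edges are shortest paths, and the paths of earlier players visit only earlier terminals. So this is a PNE of cost $\Gamma_\pi(R)$.

For $|w|<h$, let $\mathcal E_w(f)$ be the event that the first of the rounded points of $f(P_{w2}\cup P_{w3}\cup P_{w4})$ comes from $P_{w3}$.

\begin{lemma}
$\Pr[\mathcal E_w(f)]\ge1/(2M)$.
\end{lemma}
\begin{proof}
The rotation $T_w=S_wTS_w^{-1}$ has order $M$, and it maps $P_{w2}$ to $P_{w3}$ and $P_{w3}$ to $P_{w4}$. For any $f$, consider the $M$ rounded sets $fT_w^k(P_{w3})$, for $0\le k<M$. If the $k$th set contains the first point of their union, then $\mathcal E_w(fT_w^k)$ holds. Thus $\sum_k\Pr[\mathcal E_w(fT_w^k)]\ge1$.

The map $fT_w^k$ has a uniform angle. Given that angle, its translation part is uniform on a copy of $[0,U]^2$ shifted by $O(ML)$. Its distribution is therefore within total variation distance $O(ML/U)\le1/(2M)$ of that of $f$, and the lemma follows.
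\end{proof}

If $\mathcal E_w(f)$ holds, Lemma~\ref{lem:geometry} shows that the first terminal $v$ in question has $c_v\ge\kappa La^{|w|}/2$. A terminal plays this role for at most one word of each length, and $a\le1/2$. Summing a geometric series for each terminal, and using $5a\ge1$, we get
\[
\E\,\Gamma_\pi(R)\ \ge\ \frac{\kappa L}{4}\sum_{|w|<h}a^{|w|}\Pr[\mathcal E_w(f)]
\ \ge\ \frac{\kappa Lh}{8M}\ =\ \Omega(\sqrt h)\cdot L.\qedhere
\]
\end{proof}

\section{A Random Order for General Metrics}\label{sec:order}
We now construct the random order on which our mechanism is based. Throughout this section, $W$ is a sufficiently large power of two, $\Lambda=W^2$, and $Q=\Lambda^{10}$. We write $x\lesssim y$ for $x\le(\log\Lambda)^{O(1)}y$.

To achieve consistency we will later delay each point slightly, so we prove a guarantee that tolerates delays. Let $\preceq$ be an order on a metric space $X$ and let $\rho:X\to[0,\infty)$. An order $\pi$ on $Z\subseteq X$ \emph{follows $\preceq$ up to $\rho$} if, whenever $v\ne s$ precedes $w$ in $\pi$, we have $v\preceq y$ for some $y\in B(w,\rho(w))$.

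\begin{theorem}\label{thm:order}
Every metric space $X\ni s$ with at most $2^\Lambda$ points has a random order $\preceq$ with the following property. Fix a $1$-Lipschitz function $\rho\ge0$, a set of terminals $Z$, and a walk $s=\gamma(0),\dots,\gamma(L)=s$ in $X$ that visits $Z$, where $1\le L\le2^\Lambda$ and each step has length at most $1$. If $\pi$ follows $\preceq$ up to $\rho$, then the connection costs of $Z$ under $\pi$ satisfy
\[
\E\sum_{v:\ c_v\ge\rho(v)}c_v\ \lesssim\ WL.
\]
\end{theorem}

\subsection{Two Tools}
The first tool is a map that detects distances at one scale, which may vary from point to point.

\begin{lemma}\label{lem:scale}
There is an absolute constant $c>0$ such that, for every $1$-Lipschitz $q:X\to(0,\infty)$, there is a $1$-Lipschitz map $\psi$ from $X$ to a Euclidean space with $\|\psi(x)\|\le q(x)$ and
\[
\|\psi(x)-\psi(y)\|\ge\frac{c\,q(x)}{1+\log\frac{|B(x,q(x))|}{|B(x,q(x)/16)|}}\qquad\text{whenever }d(x,y)>q(x).
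\]
\end{lemma}
\begin{proof}
We use the following result \cite[Lemma~1.7]{KLMN05}. For each integer $j$ there is a random partition $\mathcal P$ of $X$ into parts of diameter at most $2^j$ such that each $x$, with probability at least $1/2$, has
\[
d(x,X\setminus\mathcal P(x))\ge2^j\Big/\Bigl(16+16\ln\tfrac{|B^\circ(x,2^j)|}{|B^\circ(x,2^{j-3})|}\Bigr).
\]
Here $\mathcal P(x)$ is the part containing $x$, and $B^\circ$ denotes an open ball.

Give the parts orthonormal vectors $e_{\mathcal P(x)}$, and let $\varphi_j(x)=\min\{d(x,X\setminus\mathcal P(x)),2^j\}\,e_{\mathcal P(x)}$, with the $L_2$ norm over $\mathcal P$. This map is $\sqrt2$-Lipschitz, has norm at most $2^j$, and sends points more than $2^j$ apart to orthogonal vectors.

Let $\chi_j(x)=\min\{1,(2-|j-\log q(x)|)_+\}$. Each function $2^j\chi_j$ is $O(1)$-Lipschitz, and at most four of them are nonzero at any point. Hence $\bigoplus_j\chi_j\varphi_j$ is $O(1)$-Lipschitz and has norm $O(q(x))$. For the index with $q(x)/2<2^j\le q(x)$ we have $\chi_j(x)=1$. By orthogonality, the images of $x$ and $y$ are then at least $\|\varphi_j(x)\|$ apart. Dividing the map by a constant completes the proof.
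\end{proof}

The second tool bounds how much a process can move while it is small, in a norm that gradually discounts old coordinates. For a tuple $u=(u^1,\dots,u^n)$ of Euclidean vectors and $J\le n$, let
\[
\|u\|_J^2=\sum_{e\le J}\frac{\|u^e\|^2}{J-e+1}.
\]
Let $\hub(x)=x^2$ for $0\le x\le1$ and $\hub(x)=2x-1$ for $x\ge1$. This function is convex.

\begin{lemma}\label{lem:motion}
Let $U_0,\dots,U_h$ be a process of such tuples with all $\|U_j^e\|\le1$, and set $U_\infty=U_h$. Suppose that it is a martingale, or that all its coordinates are nonnegative submartingales. Let $S_1\le T_1\le S_2\le T_2\le\cdots$ be stopping times, and let $\nu>0$. For each $k$ with $S_k<\infty$, let $J_k$ be determined at time $S_k$, nondecreasing in $k$, and such that $\|U_{S_k}\|_{J_k}\le\nu$. Then
\[
\E\sum_{k:\,S_k<\infty}\hub\bigl(\|U_{T_k}-U_{S_k}\|_{J_k}/\nu\bigr)=O\bigl((n+1/\nu)\log2n\bigr).
\]
\end{lemma}
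\begin{proof}
Let $w_{J,e}=1/(J-e+1)$ and $A=2\sqrt{1+\ln n}$, and define
\[
\Phi_J(u)=\min_{\tau\ge0}\Bigl\{\frac{2A\tau}{\nu}+\frac1{\nu^2}\sum_{e\le J}w_{J,e}\bigl(\|u^e\|-\tau\bigr)_+^2\Bigr\}.
\]
The expression in braces is jointly convex in $(u,\tau)$, so $\Phi_J$ is convex. It is also nondecreasing in each $\|u^e\|$. Thus $\Phi_J(U_j)$ is a submartingale under either hypothesis. Taking $\tau=1$ shows that $0\le\Phi_J(U_j)\le2A/\nu$.

If $\|u\|_J\le2\nu$, then $\sum_ew_{J,e}\|u^e\|\le A\nu$ by Cauchy--Schwarz. In that case $\tau=0$ is optimal, and $\Phi_J(u)=\|u\|_J^2/\nu^2$. Consequently, if $\|u\|_J\le\nu$, then for every $u'$,
\begin{equation}\label{eq:bregman}
\Phi_J(u')\ge\Phi_J(u)+\frac2{\nu^2}\sum_{e\le J}w_{J,e}\langle u^e,u'^e-u^e\rangle+\hub\bigl(\|u'-u\|_J/\nu\bigr).
\end{equation}
Indeed, equality holds when $\|u'-u\|_J\le\nu$, and convexity along the ray from $u$ gives the rest.

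Next we compare $\Phi_J$ with $\Phi_{J+1}$. Let $\tau$ be optimal for $\Phi_{J+1}(u)$, and let $y_e=(\|u^e\|-\tau)_+$. The derivative in $\tau$ is nonnegative there, so $\sum_ew_{J+1,e}y_e\le A\nu$. Using the same $\tau$ for $\Phi_J$, and $w_{J,e}-w_{J+1,e}\le2w_{J+1,e}^2$, we get
\begin{equation}\label{eq:switch}
\Phi_J(u)-\Phi_{J+1}(u)\le\frac2{\nu^2}\sum_{e\le J}(w_{J+1,e}y_e)^2\le2A^2.
\end{equation}

Set $J_k=n$ when $S_k=\infty$. Apply \eqref{eq:bregman} from $S_k$ to $T_k$; its linear term has nonnegative expectation by optional stopping. Then apply the submartingale property from $T_k$ to $S_{k+1}$, followed by \eqref{eq:switch}. The $k$th term of the sum in the lemma thus has expectation at most
\[
\E\bigl[\Phi_{J_{k+1}}(U_{S_{k+1}})-\Phi_{J_k}(U_{S_k})+2A^2(J_{k+1}-J_k)\bigr].
\]
These bounds telescope to at most $2A/\nu+2A^2n$.
\end{proof}

\subsection{Definition of the Order}
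\paragraph{Windows and Stages.}
For $t=0,\dots,4W$, let
\[
r_t(x)=\min\{r:\ r\,|B(x,r)|\ge2^{3\Lambda-tW}\}.
\]
Each $r_t$ is $1$-Lipschitz, because $B(x,r)\subseteq B(y,r+d(x,y))$. Moreover, $r_0\ge2^{2\Lambda}$, $r_{4W}\le2^{-\Lambda}$, and $r_{t+1}\le r_t\le2^Wr_{t+1}$. We call $[r_{t+1}(x),r_t(x))$ the $t$th \emph{window} of $x$. As $r$ ranges over one window, $|B(x,r)|$ grows by a factor of at most $2^W$.

A \emph{stage} is a pair $z=(t,m)$ with $0\le t<4W$ and $m\in\{1,2,4,\dots,W\}$. Its \emph{resolution} is the $1$-Lipschitz function
\[
u_z=\max\{2^{-m}r_t,\ r_{t+1}\}.
\]
We list the $O(W\log W)$ stages lexicographically, so the resolutions are nonincreasing. Note that $u_{(t,W)}=r_{t+1}$.

\paragraph{Random Functions.}
Let $\psi_{t,i}$ be the map of Lemma~\ref{lem:scale} for $q=2^{-i}r_t$. For each $m$, group the window indices into $4W/m$ \emph{blocks} of $m$ consecutive indices. Block $e$ gets the $1$-Lipschitz map
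\[
\Psi_m^e=\frac1m\bigoplus_{t\in\text{block }e}\ \bigoplus_{0\le i<m}\psi_{t,i}.
\]
For a stage $z=(t,m)$ with $t$ in block $J$, draw a standard Gaussian vector $\zeta_z$ and let
\[
F_z(x)=\Bigl\langle\zeta_z,\ \bigoplus_{e\le J}\frac{\Psi^e_m(x)}{\sqrt{J-e+1}}\Bigr\rangle.
\]

\paragraph{The Order.}
For each stage, draw $\omega,\omega'\in[0,1)$ uniformly; all draws are independent. Round $u_z(x)$ down to a number $\bar u_z(x)\in2^{\mathbb Z+\omega}$. Then round $F_z(x)$ \emph{up} to a number $K_z(x)\in\bar u_z(x)(\mathbb Z+\omega')$, so that
\begin{equation}\label{eq:key}
F_z(x)\le K_z(x)\le F_z(x)+u_z(x).
\end{equation}
The order $\preceq$ compares the sequences of keys $(K_z(x))_z$ lexicographically, and breaks ties arbitrarily.

\subsection{Analysis of the Order}
\begin{proof}[Proof of Theorem~\ref{thm:order}]
We charge the terminals to dyadic intervals of the walk, and then bound the probability that an interval is charged.

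\paragraph{Charging to Intervals.}
Set $\gamma(p)=s$ for $p\notin[0,L]$, and fix a \emph{position} $p_v$ with $\gamma(p_v)=v$ for each terminal $v\neq s$. Intervals are closed intervals of integers, and $|I|$ denotes length. Let $16L\le2^h<32L$, and let $\Omega=[-\xi,2^h-\xi]$ for an independent uniform $\xi\in\{0,\dots,2^{h-1}-1\}$. For a dyadic subinterval $I$ of $\Omega$, let $a(I)=\diam\gamma(I)/|I|\le1$.

Terminals with $c_v\le1$ cost at most $L$ in total. For any other terminal with $c_v\ge\rho(v)$, let $\lambda$ be the largest power of two such that $\gamma$ stays at distance less than $c_v$ from $v$ on $[p_v-\lambda,p_v+\lambda]$. Then $1\le\lambda<L$, and $v$ precedes every other terminal positioned in this range. With probability at least $1/2$ over $\xi$, the position $p_v$ lies in the middle half of a dyadic interval $I$ of length $8\lambda$. In that case we \emph{charge} $v$ to $I$. It suffices to bound the expected cost of the charged terminals for each fixed $\xi$.

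By the maximality of $\lambda$, we have $c_v\le a(I)|I|$. The positions of terminals charged to $I$ are more than $\lambda$ apart, so there are at most four of them. The intervals with $|I|<Q$ or $a(I)<1/\Lambda$ therefore contribute $\lesssim L$, and we discard them. Call a remaining interval \emph{relevant} if it contains the position of a terminal and $\rho\le2|I|$ on $\gamma(I)$. Among the remaining intervals, only relevant ones can be charged.

\paragraph{Regular Intervals.}
Let $x_I$ be the image under $\gamma$ of the left endpoint of $I$. The \emph{stage of $I$} is the first $z$ with $u_z(x_I)\le Q|I|$. A \emph{witness} of $I$ is a terminal $w$ positioned in $I$ with $\max\{u_z(w),\rho(w)\}\le|I|/Q$. Split $I$ into $32$ equal \emph{cells}. A relevant interval is \emph{regular} if every cell contains the position of a witness. None of these notions depends on the random order.

\begin{lemma}\label{lem:irregular}
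The relevant intervals that are not regular have total length $\lesssim WL$.
\end{lemma}
\begin{proof}
Choose a cell without a witness in each such interval. A chosen cell that contains no terminal contains no relevant interval. Two nested cells of this kind thus have lengths within a factor of $32$, and these cells have total length $O(L)$.

In any other chosen cell, of an interval $I$ of stage $z$, every terminal has $\max\{u_z,\rho\}$ between $|I|/Q$ and $2Q|I|$. Two nested cells of this kind with the same stage share a terminal, so their lengths are within a factor of $2Q^2$. They have total length $O(L\log Q)$ for each stage.
\end{proof}

Let $I$ be regular with stage $(t,m)$, and let $w$ be a witness. The preceding resolution, which we take to be $r_t$ when $m=1$, exceeds $(Q-1)|I|$ at $w$. This rules out $m=1$ and gives
\begin{equation}\label{eq:regular}
r_{t+1}(w)\le|I|/Q,\qquad2^{-m}r_t(w)\le|I|/Q,\qquad2^{-m/2}r_t(w)\ge(Q-1)|I|.
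\end{equation}
In particular, $2^{m/4}\ge Q-1$. On $\gamma(I)$, the function $r_t$ exceeds $|I|$ and varies by a factor of at most $2$. So \eqref{eq:regular} has two consequences for a decreasing chain of regular intervals: their window indices $t$ are nondecreasing, and at most $m$ of them have any given stage $(t,m)$.

There are only $O(\log\Lambda)$ values of $m$, so from now on we fix one and set $g=W/m$. For any dyadic interval $I=[p,p']$, define
\[
M(I)=\Bigl(\frac{\Psi^e_m(\gamma(p'))-\Psi^e_m(\gamma(p))}{|I|}\Bigr)_{e\le4g},\qquad
b_{t,i}(I)=\frac{\diam\psi_{t,i}(\gamma(I))}{|I|}.
\]
If $I$ is regular with stage $(t,m)$, and $t$ is in block $J$, also define
\[
\sigma_i(I)^2=\sum_{e\le J}\ \sum_{t'\in\text{block }e}\frac{b_{t',i}(I)^2}{m(J-e+1)},\qquad
\sigma(I)^2=\avg_{0\le i<m}\sigma_i(I)^2,\qquad
\beta(I)=\avg_{I'}\|M(I')-M(I)\|_J,
\]
where $I'$ ranges over the $Q$ dyadic subintervals of $I$ of length $|I|/Q$. Informally, $\sigma$ measures how far the image of the walk travels, and $\beta$ measures how much it bends.

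Let $\varepsilon=\Lambda/Q$. Each $b_{t',i}(I)$ is at most $2/Q$ plus the average norm of the slope of $\psi_{t',i}\circ\gamma$ over the intervals $I'$. The triangle inequality therefore gives the second of the bounds
\begin{equation}\label{eq:sigma}
\|M(I)\|_J\le\sigma(I)\le\|M(I)\|_J+\beta(I)+\varepsilon,
\end{equation}
and the first is immediate from the definitions.

\begin{lemma}\label{lem:prob}
A regular interval $I$ is charged with probability $\lesssim\min\{1,(\beta(I)+\varepsilon)/\sigma(I)\}+\Lambda^{-2}$.
\end{lemma}
\begin{proof}
Let $z$ be the stage of $I$, and let $\mu(I')$ be the slope of $F_z\circ\gamma$ between the endpoints of an interval $I'$. Outside an event of probability $O(\Lambda^{-2})$, the following three statements hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every $F_{z'}$ is $\Lambda$-Lipschitz. Indeed, $F_{z'}(x)-F_{z'}(y)$ is a centered Gaussian with variance $O(\log\Lambda)\,d(x,y)^2$, and we can take a union bound over all stages and pairs.
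\item The keys of all stages before $z$ are constant on $B(x_I,2|I|)$. Indeed, the resolution of such a stage exceeds $Q|I|$ at $x_I$. Given (i), its two roundings split this ball with probability $O(\Lambda/Q)$.
\item $\avg_{I'}|\mu(I')-\mu(I)|\lesssim\beta(I)$. Indeed, the left side is a $\beta(I)$-Lipschitz function of $\zeta_z$ with mean at most $\beta(I)$, so Gaussian concentration applies.
\end{enumerate}
By (i) and (iii), $F_z\circ\gamma$ differs on $I$ from a linear function of slope $\mu(I)$ by $\lesssim(\beta(I)+\varepsilon)|I|$.

Suppose that $v$ is charged to $I$. Each of $[p_v-\lambda,p_v-\lambda/2]$ and $[p_v+\lambda/2,p_v+\lambda]$ contains a cell. Take a witness $w$ on the side where the linear function is smaller. Since $v$ precedes $w$, we have $v\preceq y$ for some $y$ with $d(y,w)\le|I|/Q$. By (ii), \eqref{eq:key}, and (i),
\[
F_z(v)\le K_z(v)\le K_z(y)\le F_z(w)+O(\varepsilon|I|).
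\]
As $|p_w-p_v|\ge|I|/16$, this forces $|\mu(I)|\lesssim\beta(I)+\varepsilon$. The slope $\mu(I)$ is Gaussian with standard deviation $\|M(I)\|_J$. If this is at least $\sigma(I)/2$, the lemma follows. Otherwise $\beta(I)+\varepsilon\ge\sigma(I)/2$ by \eqref{eq:sigma}, and the lemma is trivial.
\end{proof}

\paragraph{Counting Intervals with Small $\sigma$.}
Let $\Omega=I_0\supset I_1\supset\dots\supset I_h$ be obtained by repeatedly choosing a uniformly random half. From here on, expectations refer to this chain. The process $M(I_j)$ is a martingale. Since the two halves of an interval share an endpoint, $a(I_j)$ and each $b_{t,i}(I_j)$ are submartingales with values in $[0,1]$.

Fix one of the $O(\log\Lambda)$ powers of two $a\in[1/\Lambda,1]$. Call a time $j$ \emph{active} if $I_j$ is regular, its stage is $(t,m)$ for some $t$, and $a\le a(I_j)<2a$. We then say that $j$ belongs to window $t$. By Lemmas~\ref{lem:irregular} and~\ref{lem:prob}, it remains to show that
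\begin{equation}\label{eq:goal}
a\cdot\E\sum_{j\text{ active}}\min\Bigl\{1,\frac{\beta(I_j)+\varepsilon}{\sigma(I_j)}\Bigr\}\lesssim W.
\end{equation}
Let $N(\nu)$ be the expected number of windows that have an active time with $\sigma(I_j)\le\nu$. With $c$ from Lemma~\ref{lem:scale}, let $\tau=ca/(600g)$ and $\nu_0=\tau/(4\sqrt m)$.

\begin{lemma}\label{lem:count}
$N(\nu_0)\lesssim g/a$, and $N(\nu)\lesssim g^2m\nu/a^2$ for $\nu_0\le\nu\le1/g$.
\end{lemma}
\begin{proof}
Fix one witness for each regular interval. For an active time $j$ in window $t$, with witness $w$, and for $m/4<i\le m/2$, let $q_i=2^{-i}r_t(w)$. Call $j$ \emph{$i$-marked} if
\[
\sigma_i(I_j)\le4\nu\qquad\text{and}\qquad\log\frac{|B(w,q_i)|}{|B(w,q_i/16)|}\le32g.
\]
By \eqref{eq:regular}, all these radii lie in the $t$th window of $w$. The logarithms thus sum to at most $4W$, and at most $m/8$ of them exceed $32g$. If $\sigma(I_j)\le\nu$, the first condition fails for at most $m/16$ indices, so $j$ is $i$-marked for at least $m/16$ indices. It therefore suffices to bound, for each fixed $i$, the expected number of windows with an $i$-marked time.

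Let $S_1<S_2<\cdots$ be the first $i$-marked times of these windows, and let $J_k$ be the block of the $k$th such window. Round $k$ has a \emph{hit} if, for some $t$ in block $J_k$, the value $b_{t,i}$ is at most $\tau$ at time $S_k$ and reaches $2\tau$ by time $S_{k+1}$. Let $T_k$ be the first time this happens, or $S_{k+1}$ if it does not.

We first show that few rounds have no hit. Suppose that $S_{k+1}$ belongs to a window $t$ in block $J_k$, and let $w$ and $q=q_i$ be its witness and radius. Apply \eqref{eq:regular} to $I_{S_k}$, which belongs to an earlier window. It shows that $r_t\le2|I_{S_k}|$ on $\gamma(I_{S_k})$. Since $\|\psi_{t,i}\|\le2^{-i}r_t$ and $2^i\ge Q-1$, we get $b_{t,i}(I_{S_k})\le4/(Q-1)\le\tau$.

The same bound on $r_t$ gives $8q/a<|I_{S_k}|$, and \eqref{eq:regular} gives $q>|I_{S_{k+1}}|$. So some time $j$ strictly between $S_k$ and $S_{k+1}$ has $4q/a<|I_j|\le8q/a$. There are two cases.
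\begin{itemize}[itemsep=0pt]
\item If $a(I_j)\ge a/2$, then $\gamma(I_j)$ contains $w$ and a point at distance more than $q$ from it. Lemma~\ref{lem:scale} gives $b_{t,i}(I_j)\ge ca/(8(1+32g))\ge2\tau$, which is a hit.
\item Otherwise, the submartingale $a(I_\cdot)$ crosses $[a/2,a]$ upwards between times $j$ and $S_{k+1}$. By Doob's upcrossing inequality, this happens at most $2/a$ times in expectation.
\end{itemize}
The block changes at most $4g$ times, so in expectation at most $1+4g+2/a$ rounds have no hit.

We count the hits by Lemma~\ref{lem:motion}, with $n=4g$. For $\nu=\nu_0$, take $U^e=\max_{t\in\text{block }e}b_{t,i}$. Then $\|U_{S_k}\|_{J_k}\le4\nu_0\sqrt m=\tau$, and a hit increases $U^{J_k}$ by at least $\tau$. The expected number of hits is thus $\lesssim g+1/\tau\lesssim g/a$.

For $\nu_0\le\nu\le1/g$, take $U^e=m^{-1/2}(b_{t,i})_{t\in\text{block }e}$. Then $\|U_{S_k}\|_{J_k}\le4\nu$, and a hit moves $U$ by at least $\tau/\sqrt m=4\nu_0$ in this norm. The expected number of hits is $\lesssim(g+1/\nu)(\nu/\nu_0)^2\lesssim g^2m\nu/a^2$. This last quantity is $\Omega(g/a)$, so it also covers the rounds without a hit.
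\end{proof}

\paragraph{Summing over the Scales.}
Each window has at most $m$ active times. The times with $\sigma(I_j)\le\nu_0$ therefore contribute at most $amN(\nu_0)\lesssim gm=W$ to \eqref{eq:goal}.

Split the other active times into $O(\log\Lambda)$ classes with $\nu/2<\sigma(I_j)\le\nu$, where $\nu\in\{2\nu_0,4\nu_0,\dots\}$. We may ignore $\varepsilon$, since $\varepsilon/\nu_0=O(\Lambda^{-7})$. Fix a class, and split it further by the residue of $j$ modulo $\log Q$. For each residue, apply Lemma~\ref{lem:motion} to the martingale $M(I_j)$, with the times of that residue as the $S_k$ and with $T_k=S_k+\log Q$. Its hypothesis holds by \eqref{eq:sigma}. By Jensen's inequality,
\[
\E\sum_{j\text{ in the class}}\min\{1,\beta(I_j)/\nu\}^2\ \le\ \E\sum_{j\text{ in the class}}\hub(\beta(I_j)/\nu)\ \lesssim\ g+1/\nu.
\]
By Cauchy--Schwarz, the class contributes $\lesssim a\sqrt{mN(\nu)(g+1/\nu)}$ to \eqref{eq:goal}. If $\nu\ge1/g$, we use $N(\nu)\le4W$ and get $\lesssim\sqrt{mWg}=W$. If $\nu<1/g$, we use Lemma~\ref{lem:count} and get $\lesssim gm=W$. This proves \eqref{eq:goal} and the theorem.
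\end{proof}

\section{Cost-Sharing Mechanism with Predictions}\label{sec:mechanism}
The order of the previous section does not favor the case in which all predicted terminals appear. We first modify it to achieve constant consistency, with a guarantee in terms of the number of predicted points. We then replace that number by the number of false positives.

\subsection{Achieving Constant Consistency}
We will view a finite metric as a subset of $\ell_\infty$, and a tour as a curve made of straight segments and parametrized by length. The following lemma bounds the cost of terminals that lie near such a curve.

\begin{lemma}\label{lem:band}
Fix an order and a set of terminals. Let $\gamma$ be a curve of length $L$ that starts at $s$, and let $S$ be a subset of the terminals such that each $v\in S$ has a parameter $p_v$ with $d(v,\gamma(p_v))\le c_v/100$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
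\item For every $r>0$, the terminals of $S$ with $r\le c_v<2r$ have total cost $O(L)$.
\item If $f$ is $1$-Lipschitz, $A,B\ge2$, and $c_v/A\le f(\gamma(p_v))\le Bc_v$ for all $v\in S$, then $S$ has total cost $O(AL\log(AB))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Terminals with $r\le c_v<2r$ are at distance at least $r$ from each other and from $s$. Their parameters are thus at least $r/2$ apart and at least $r/2$, which proves (a). Their intervals $[p_v-r/(2A),p_v]$ are disjoint, and on them $f\circ\gamma$ lies in $[r/(2A),3Br]$. Each parameter is therefore covered for $O(\log(AB))$ powers of two $r$, which proves (b).
\end{proof}

\begin{theorem}\label{thm:consistent}
Every metric space $X\ni s$ with at most $N$ points, where $N\ge16$, has a random order $\pi$ such that every fixed set of terminals $Z\subseteq X$ satisfies
\[
\Gamma_\pi(Z)=O(\MST(X))\quad\text{always},\qquad\text{and}\qquad\E\,\Gamma_\pi(Z)=O(\alpha(N))\cdot\MST(Z).
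\]
\end{theorem}
\begin{proof}
Split $X\setminus\{s\}$ into the annuli $N^b\le d(s,x)<N^{b+1}$, for $b\in\mathbb Z$, and order the annuli one after another. If $b$ is the outermost annulus that meets $Z$, the terminals in annuli below $b-1$ cost at most $N^b\le\MST(Z)$ in total. By the subadditivity of $\Gamma_\pi$, it suffices to prove the theorem for one annulus together with $s$. After scaling, we may thus assume that $N\le d(s,x)<N^2$ for all $x\ne s$. Terminals with $c_v<1$ now cost at most $\MST(Z)$, and we ignore them.

Let $X^+\supseteq X$ be obtained by subdividing the segment between every two points $x,y\in X$ into $\lceil d(x,y)\rceil$ equal steps. Choose $\Lambda=W^2=O(\log N)$ as in Section~\ref{sec:order}, with $2^\Lambda\ge3N^4$. Then Theorem~\ref{thm:order} applies to $X^+$, with a walk through $Z$ of at most $3\MST(Z)$ steps.

\paragraph{Shorter and Shorter Tours.}
Let $k=\log W$ and $Y_0=X$. Given $Y_i$, let $\gamma_i$ be a closed tour through $Y_i$ that starts at $s$ and has length $L_i\le2\MST(Y_i)$. Among the sets $Y\subseteq X$ that contain $s$, let $Y_{i+1}$ minimize
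\[
8\Lambda\cdot\MST(Y)+\int_0^{L_i}\log^+d(\gamma_i(p),Y)\,dp,
\]
where $\log^+x=\log\max\{1,x\}$. Comparing with $Y=\{s\}$ gives $L_{i+1}\le L_i/4$, so $L_k\le L_0/\Lambda$. Comparing with $Y=Y_{i+1}\cup Z$ gives
\begin{equation}\label{eq:thin}
\bigl|\{p:\ \log^+d(\gamma_i(p),Y_{i+1})\ge W+\log^+d(\gamma_i(p),Z)\}\bigr|\le8W\cdot\MST(Z).
\end{equation}
Let $\rho_i(x)=\max_{j\le i}d(x,Y_j)$, which is $1$-Lipschitz.

\paragraph{The Order.}
We build coarser and coarser partitions of $X$ into \emph{clusters}, each with an internal order. At level $i$, every cluster $K$ will satisfy $\diam K\le\rho_i(x)$ for all $x\in K$. At level $0$, the clusters are singletons.

To pass from level $i$ to level $i+1$, write $f(p)=d(\gamma_i(p),Y_{i+1})$. The \emph{anchor} of a cluster $K$ is a parameter $p_K$ such that $\gamma_i(p_K)$ is a point of $Y_i$ nearest to $K$. For each $x\in K$, the whole cluster lies within distance $2\rho_i(x)$ of this point. Call $K$ \emph{small} if all its points are at distance less than $f(p_K)/10$ from $\gamma_i(p_K)$.

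Cover the anchors of the small clusters by disjoint intervals $[p,p+f(p)/4]$, each starting at the leftmost uncovered anchor. These intervals lie in $[0,L_i]$, because $f(L_i)=0$. Merge the small clusters of each interval, concatenating them in the order of their anchors, and keep all other clusters unchanged. A merged cluster has diameter at most $f(p)/2$, and its points are at distance at least $5f(p)/8$ from $Y_{i+1}$. So the invariant is maintained.

Finally, draw the order $\preceq$ of Theorem~\ref{thm:order}, and obtain $\pi$ by sorting the clusters of level $k$ by their $\preceq$-last points. The source, which remains a singleton, goes first. By the invariant, $\pi$ follows $\preceq$ up to $\rho_k$.

\paragraph{Types of Terminals.}
Let $\theta_i=(1-2^{-i})/100$. The \emph{type} of a terminal $v$ is the least $i<k$ with $d(v,Y_{i+1})>\theta_{i+1}c_v$, or $k$ if there is none. A terminal of type $i$ has $\rho_i(v)\le\theta_ic_v\le c_v/100$.

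By Theorem~\ref{thm:order}, the terminals of type $k$ have expected cost $\lesssim W\cdot\MST(Z)$. Lemma~\ref{lem:band}(a), applied to $\gamma_k$ at each of $\Lambda$ scales, shows that they also always cost $O(\Lambda L_k)=O(L_0)$. The theorem follows by summing the next lemma over $i$.

\begin{lemma}
For $i<k$, the total cost of the terminals of type $i$ is always both $O(W)\cdot\MST(Z)$ and $O((i+1)2^{-i})\cdot L_0$.
\end{lemma}
\begin{proof}
For a parameter $B\ge20$, call a terminal of type $i$ \emph{deep} if $d(v,Y_{i+1})\ge Bc_v$. Let $v$ be deep, and let $p_v$ be the anchor of its cluster at level $i$. This cluster lies within $c_v/50$ of $\gamma_i(p_v)$, so it is small. The covering interval that contains $p_v$ has length at least $f(p_v)/5\ge c_v$.

Within each merged cluster of level $i+1$, list the deep terminals in the order $\pi$; their anchors are nondecreasing. Give the first one a subinterval of the covering interval that has length $c_v$ and contains $p_v$. Any other $v$, with predecessor $u$ in the list, has
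\[
c_v\le d(u,v)\le(c_u+c_v)/50+p_v-p_u.
\]
Give it the interval of length $\min\{c_v,p_v-p_u\}$ that ends at $p_v$. These intervals have total length at least $24/25$ of the cost of the deep terminals, and almost every parameter is covered at most twice. So the deep terminals cost at most three times the measure of the union.

For the first bound, take $B=2^{W+3}$. On the interval given to $v$ we have $d(\gamma_i(p),Z)\le2c_v$ and $f(p)\ge(B-2)c_v$. By \eqref{eq:thin}, the deep terminals cost at most $24W\cdot\MST(Z)$. The others satisfy $c_v/200\le d(v,Y_{i+1})\le Bc_v$. They cost $O(W)\cdot\MST(Z)$ by Lemma~\ref{lem:band}(b), applied to a tour of $Z$.

For the second bound, take $B=20$. The deep terminals cost at most $3L_i$. For any other $v$ of type $i$, a nearest point $y\in Y_i$ has $d(v,y)\le\theta_ic_v$, and hence $2^{-i}c_v/200\le d(y,Y_{i+1})\le21c_v$. By Lemma~\ref{lem:band}(b), applied to $\gamma_i$, these terminals cost $O((i+1)2^iL_i)$. It remains to use $L_i\le4^{-i}L_0$.
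\end{proof}
This completes the proof of Theorem~\ref{thm:consistent}.
\end{proof}

\begin{corollary}
For every network with $|V|\ge16$ and every prediction $H$, there is a randomized ordered protocol whose PoA is always $O(1)$ on $R=H$, and whose expected PoA is $O(\alpha(|V|))$ on every fixed $R$.
\end{corollary}
\begin{proof}
Order $H$ first and $V\setminus H$ afterwards, applying Theorem~\ref{thm:consistent} to $H$ and to $(V\setminus H)\cup\{s\}$. The claim follows from the subadditivity of $\Gamma_\pi$.
\end{proof}

\subsection{Tolerating $\Delta$ False Positives}\label{sec:final}
When $\Delta$ is much smaller than $|H|$, we reduce the prediction to at most $\Delta+1$ representatives.

\paragraph{Cost-Sharing Mechanism.}
Delete the $\Delta$ heaviest edges (or all edges, if there are fewer) from a minimum spanning tree of $H$, and let $F$ be the remaining forest. Choose one representative $x_T$ in each tree $T$ of $F$, with $s$ representing its own tree. Order the trees by applying Theorem~\ref{thm:consistent} to the set $X$ of representatives. Order the points of each tree along an Euler tour that starts at its representative. Finally, sort all vertices by the rank of their nearest predicted point, with $s$ first and other ties broken arbitrarily. The mechanism is the ordered protocol for the resulting order $\pi$.

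\begin{theorem}\label{thm:main}
Fix a network, a prediction $H$, and an integer $\Delta\ge16$. For every fixed terminal set $R$, and every assignment with errors $(D,\delta_R,\delta_H)$, the mechanism satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\delta_H=0$, its PoA is always $O(1+D/\OPT+\log(2+\delta_R))$.
\item If $\delta_H\le\Delta$, its expected PoA is $O\bigl(\alpha(\Delta)(1+D/\OPT)+\log(2+\delta_R)\bigr)$.
\item Its PoA is always $O(\log(n+1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:IW} gives (c). It also shows that the terminals of $R\setminus R'$ cost $O(\log(2+\delta_R))\cdot\OPT$. It remains to bound $\Gamma_\pi(R')$ when $\delta_H\le\Delta$.

Root the minimum spanning tree of $H$ at $s$. The parent edges of the $\delta_H$ points of $H\setminus H'$, together with any spanning tree of $H'$, connect $H$. Deleting these edges therefore leaves a forest of cost at most $\MST(H')$. Deleting the $\Delta$ heaviest edges leaves no more, so
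\[
c(F)\le\MST(H')\le2(\OPT+D).
\]

Associate each terminal of $R'$ with the tree of its nearest predicted point. The distances to these points sum to at most $D$. Let $u_T$ be the first terminal associated with $T$, if there is one, and let $Z$ be the set of representatives of such trees. The set $Z$ does not depend on the random order. Every other terminal can connect to its predecessor in the same tree along the Euler tour, for a total of at most $2c(F)+2D$.

Let $e_T=d(u_T,x_T)$. Then $\sum_Te_T\le D+c(F)$, and hence $\MST(Z)=O(\OPT+D)$. Make each point of $Z\setminus\{s\}$ a child of its nearest earlier point of $Z$. Connect $u_T$ to $u_{T'}$, where $x_{T'}$ is the previous sibling of $x_T$ in the order, or its parent if it has no previous sibling. By the triangle inequality, these connections use each connection cost of $Z$ at most twice and each $e_T$ at most three times. Therefore
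\[
\Gamma_\pi(R')\le2\Gamma(Z)+O(\OPT+D),
\]
where $\Gamma(Z)$ refers to the order of the representatives. The second bound of Theorem~\ref{thm:consistent} now gives (b). If $\delta_H=0$, then $\MST(X)\le2\MST(H')=O(\OPT+D)$, and the first bound gives (a).
\end{proof}

\section{Conclusion and Future Directions}
Theorems~\ref{thm:lower} and~\ref{thm:main} show that, when the only errors are at most $\Delta$ false positives, the best expected PoA of a randomized ordered protocol is $(\log\Delta)^{1/2+o(1)}$. Requiring constant consistency does not change this exponent.

Three questions remain. First, for deterministic ordered protocols, our lower bound and \eqref{eq:gkst} leave a gap between $\sqrt{\log\Delta}$ and $\log\Delta$. Second, the mechanism of Section~\ref{sec:final} is given $\Delta$, while that of \cite{GKST22} is not; we do not know whether one protocol can achieve $(\log\delta_H)^{1/2+o(1)}$ for all values of $\delta_H$ at once. Third, our bound multiplies the distance error by $\alpha(\Delta)$, and it would be interesting to make this dependence additive.

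\begin{thebibliography}{99}\small
\bibitem{APT22} Y. Azar, D. Panigrahi, and N. Touitou. Online graph algorithms with predictions. In \emph{SODA}, 2022.
\bibitem{BG89} D. Bertsimas and M. Grigni. Worst-case examples for the spacefilling curve heuristic for the Euclidean traveling salesman problem. \emph{Operations Research Letters} 8, 1989.
\bibitem{BCK11} A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In \emph{APPROX}, 2011. arXiv:1011.3770.
\bibitem{CKR04} G. C\u{a}linescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing} 34, 2004.
\bibitem{CRV10} H.-L. Chen, T. Roughgarden, and G. Valiant. Designing network protocols for good equilibria. \emph{SIAM Journal on Computing} 39, 2010.
\bibitem{CCSV26} G. Christodoulou, V. Christoforidis, A. Sgouritsa, and I. Vlachos. Learning-augmented coordination mechanisms. arXiv:2610.36508, 2026.
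\bibitem{CS16} G. Christodoulou and A. Sgouritsa. Designing networks with good equilibria under uncertainty. In \emph{SODA}, 2016. arXiv:1503.03392.
\bibitem{FRT04} J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and System Sciences} 69, 2004.
\bibitem{GKST22} V. Gkatzelis, K. Kollias, A. Sgouritsa, and X. Tan. Improved price of anarchy via predictions. In \emph{EC}, 2022. arXiv:2205.04252.
\bibitem{HKL06} M. Hajiaghayi, R. Kleinberg, and F. T. Leighton. Improved lower and upper bounds for universal TSP in planar metrics. In \emph{SODA}, 2006.
\bibitem{IW91} M. Imase and B. M. Waxman. Dynamic Steiner tree problem. \emph{SIAM Journal on Discrete Mathematics} 4, 1991.
\bibitem{KLMN05} R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. \emph{Geometric and Functional Analysis} 15, 2005. Lemma numbering follows arXiv:cs/0412008.
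\bibitem{Kra24} C. Kravaris. Lower bounds for the universal TSP on the plane. arXiv:2412.16448, 2024.
\end{thebibliography}

\end{document}
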